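# Sign Gradient Descent Trains Two-layer Transformers to Test Error 1/4, and One Clean Example Repairs It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign gradient descent (SignGD) is a standard simplified model of Adam, so it matters what attention it learns. On sparse signal–noise data it is known to fit a two-layer transformer quickly while attending to the noise. Existing test bounds stop once the training loss is small, and they do not show whether this attention does any harm. We determine the test error under continued training. There is a sharp threshold where noise and signal have equal $\ell_1$ norm. Below it, the error vanishes. Above it, the error first vanishes and then climbs along an explicit curve to $1/4$, or to $2^{-H-1}$ with $H$ heads. This happens without label noise, even when the noise is negligible in Euclidean norm, and it does not happen if attention is frozen. When the noise is large, adding one training example from below the threshold removes the collapse, although the network still attends to the noise in every other training example. An example from just above the threshold does not help.

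## 1 Introduction

Transformers are usually trained with Adam, and SignGD retains much of Adam's behavior on them (Kunstner et al., 2023). Li et al. (2025) analyzed SignGD on a softmax transformer with separate query and key matrices, where each input has one signal token and one large, sparse noise token. They found four stages of training, after which attention moves to the noise. They also proved that the test loss is of constant order when the training loss first becomes small, and concluded that SignGD needs better data than gradient descent does.

At that stopping time, however, the value weights have barely learned the signal. The test-loss bound uses only that attention weights lie in $[0,1]$, so it also holds for frozen attention. This suggests a question:

*What does the learned attention do to a fresh input, and how much clean data does it take to change that?*

**Our contributions.** Let $\rho$ be the ratio of the expected $\ell_1$ norm of the noise to that of the signal.

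- We find the test error curve for every $\rho$ bounded away from $1$ and at most polynomially large. For $\rho>1$ the network first generalizes almost perfectly, and continued training then raises its error to $2^{-H-1}$.
- For large $\rho$, a range that includes the noise levels of Li et al., one added example decides the outcome. The threshold for its own ratio is again exactly $1$.

*Table 1: Long-run behavior, up to $o(1)$.*

| Setting | Attention on the original examples | Test error |
|---|---|---|
| Frozen attention | uniform | $0$ |
| $\rho<1$ | signal | $0$ |
| $\rho>1$ | noise | $2^{-H-1}$ |
| Large $\rho$, plus one example of ratio $1.01$ | noise | $2^{-H-1}$ |
| Large $\rho$, plus one example of ratio $0.99$ | noise | $0$ |

**Technical novelties.** First, a pathwise lower bound on query–key products controls attention while signs flip, without locating the flips. Second, we identify a fifth stage, in which a clean example takes control of the signal key well before it can affect the signal query. Third, a total variation bound gives the test error at all times simultaneously.

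## 2 Preliminaries

**Notations.** Limits are taken as the sparsity $s\to\infty$. The number of heads $H$ and a gap $\gamma\in(0,1/2)$ are fixed, and constants may depend on them. "With high probability" means with probability $1-o(1)$ over the training set and initialization. We write $\psi(z)=1/(1+e^{-z})$, and $\Phi$ for the standard normal distribution function.

**Data model.** We use the distribution of Li et al. (2025), indexed by its $\ell_1$ noise level.

**Definition 2.1.** Let $\mu=e_1\in\mathbb R^d$ and $\sigma_p=\sqrt{\pi/2}\,\rho/s$. To draw $(X,y)\sim\mathcal D(\rho)$, choose $y$ uniformly from $\{\pm1\}$ and a uniform $s$-subset of $\{2,\dots,d\}$. Let $\xi$ have independent $N(0,\sigma_p^2)$ entries on that subset and zeros elsewhere. The columns $x^{(1)},x^{(2)}$ of $X$ are $y\mu$ and $\xi$, in random order.

Thus $\rho=\mathbb E\|\xi\|_1/\|\mu\|_1$, while $\|\xi\|_2$ is of order $\rho/\sqrt s$.

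**Two-layer transformers.** Each head has its own $W_Q,W_K\in\mathbb R^{m\times d}$ and $W_{V,\pm1}\in\mathbb R^{m_v\times d}$. Suppressing the head index,
$$
f(X)=\sum_{\text{heads}}\sum_{l=1}^2 v^\top X\operatorname{softmax}\big(X^\top W_K^\top W_Qx^{(l)}\big),\qquad v=\tfrac1{m_v}(W_{V,1}-W_{V,-1})^\top\mathbf 1 .
$$
The signal query, key and value of a head are $q_0=W_Q\mu$, $k_0=W_K\mu$ and $v_0=\langle v,\mu\rangle$. A *neuron* is a row index $r\in[m]$ of a head.

**Training algorithm.** All weights start as independent $N(0,\sigma_0^2)$ variables. We iterate $W\leftarrow W-\eta\operatorname{sgn}(\nabla L)$, where $L$ is the training average of $\ell(yf(X))$ and $\ell(z)=\log(1+e^{-z})$. After $t$ steps the time is $\tau=\eta t$, and the test error is $\operatorname{Err}(\tau)=\mathbb P_{\mathcal D(\rho)}(yf(X)\le0)$.

The training set contains $n$ independent *regular* examples from $\mathcal D(\rho)$. We consider three cases.

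- **No additions.** There are no other examples.
- **Clean additions.** Here $\rho\ge s^{1/4}$. We add a set $\mathcal J$ of between $1$ and $n$ independent examples, the $j$th drawn from $\mathcal D(\rho_j)$ with $0\le\rho_j\le1-\gamma$.
- **Noisy additions.** The same, with $1+\gamma\le\rho_j\le1/\gamma$.

## 3 Main Results

Every result below assumes the following.

**Condition 3.1.**

1. **[Dimension and sparsity]** $ns=o(\sqrt d)$ and $nm\le s^{1/100}$.
2. **[Noise strength]** $0<\rho\le s^{O(1)}$ and $|\rho-1|\ge\gamma$.
3. **[Width and initialization]** $m/\log(2n)\to\infty$, $m_v\ge(nm)^4\log^2s$, and $\sigma_0\sqrt m=o(\min\{\rho^{-1},s^{-1/2}\})$.
4. **[Sample size]** $n$ is odd, or $m^2=o(n)$.
5. **[Learning rate]** $0<\eta\le\sigma_0/s$.

**Remarks on Condition 3.1.** Li et al. require $\rho=\Omega(n^2\sqrt s)$ and $n=\Omega(m^4)$. Our condition covers their setting when $\rho$ is polynomially bounded and $m_v$ is as in item 3. A width requirement of this kind also appears in their Lemma C.11. Item 4 only excludes ties in a majority vote. We have not optimized the exponents.

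### 3.1 Training Dynamics Analysis: The Sign of the Signal Key

The outcome depends on whether the signal key points along the signal query or against it.

**Theorem 3.2.** With high probability, each head has a vector $\epsilon\in\{\pm1\}^m$ for which the following hold. The errors $o(1)$ are entrywise and uniform in $\tau$.

1. **[No additions]** $q_0=\tau\epsilon+o(1)$ and $k_0=\operatorname{sgn}(1-\rho)\,\tau\epsilon+o(1)$.
2. **[Clean additions]** $q_0=\tau\epsilon+o(1)$ and $k_0=\tau\epsilon+o(1)$.
3. **[Noisy additions]** $\langle q_0,k_0\rangle\le-\delta m\tau^2$ for all $\tau\ge1$, where $\delta=\delta(\gamma)>0$.

In all cases $v_0=2\tau+o(1)$, the training error is zero for $\tau\ge1$, and the training loss decays exponentially. As $\tau\to\infty$, the attention of both tokens of every regular example concentrates on the noise if $\rho>1$ and on the signal if $\rho<1$.

### 3.2 Generalization Analysis: Collapse and Repair

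Put
$$
\nu=\sigma_0\sigma_p\sqrt s,\qquad \Lambda=\log\frac{\sqrt{m_v/m}}{\nu^2},\qquad \tau_*=\frac{\Lambda}{\nu\sqrt m}.
$$
Condition 3.1 implies $\Lambda\to\infty$ and $\tau_*\to\infty$.

**Theorem 3.3 (Test error curve).** With no additions, the following hold with high probability.

1. If $\rho\le1-\gamma$, then $\sup_{\tau\ge1}\operatorname{Err}(\tau)=o(1)$.
2. If $\rho\ge1+\gamma$, then
$$
\sup_{\tau\ge1}\Big|\operatorname{Err}(\tau)-\tfrac12\,\Phi(-\tau_*/\tau)^H\Big|=o(1).
$$
3. If $W_Q$ and $W_K$ are frozen at initialization, then $\sup_{\tau\ge1}\operatorname{Err}(\tau)=o(1)$ on both sides of the threshold.

**Theorem 3.4 (One example decides).** With high probability:

1. With clean additions, $\sup_{\tau\ge1}\operatorname{Err}(\tau)=o(1)$.
2. With noisy additions, $\limsup_{\tau\to\infty}|\operatorname{Err}(\tau)-2^{-H-1}|=o(1)$.

**Generalization is gained and then lost.** Li et al. stop at $\tau=O(1/\rho)$ for a fixed target loss. Their Appendix F.1 argues that the error there is near $0$ or near $1/2$, depending on $\sigma_0$. Both outcomes are transient. For every admissible $\sigma_0$, the error is $o(1)$ when $1\le\tau\ll\tau_*$ and approaches $2^{-H-1}$ when $\tau\gg\tau_*$. The collapse already occurs at $\rho=1.01$, where $\|\xi\|_2/\|\mu\|_2\to0$.

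**Heads help, but width does not.** Each further head halves the limiting error. Within Condition 3.1, increasing $m$ or $n$ leaves it unchanged.

**Attending to training noise does not imply poor generalization.** The two cases of Theorem 3.4 have the same limiting attention on all $n$ regular examples, yet their test errors differ.

## 4 Proof Sketch

For a training example $i$ with noise level $\rho_i$, let $q_i=W_Qy_i\xi_i$, $k_i=W_Ky_i\xi_i$ and $v_i=\langle v,y_i\xi_i\rangle$. Set
$$
a_i=\|\xi_i\|_1,\qquad \chi_i=\operatorname{sgn}(\rho_i-1),\qquad p_i=q_0+q_i,\qquad h_i=\chi_i(k_i-k_0).
$$
Entries of $q_0,k_0$ move at speed at most $1$, and entries of $q_i,k_i$ at speed at most $a_i$. The values grow at rates $2$ and $2a_i$. Hence example $i$ prefers its noise token exactly when $a_i>1$, which is the source of the threshold.

**Stages I–IV: alignment.** These stages follow the picture of Li et al. The values become ordered. Each pair $(p_{ir},h_{ir})$ acquires a common sign, and the majority sign determines the direction of $q_{0r}$. The minority then flips. When $\rho>1$, the key $k_0$ moves against $q_0$.

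**Stage V: a clean example takes over.** Its margin stays small while the regular margins grow like $3H\rho\tau$. With $T_2=\log\rho/(3H\rho)$, it controls the gradient of $k_0$ from about time $T_2$. In the gradient of $q_0$, the regular examples have an extra factor $\rho$ from their large keys, so they keep control until about $2T_2$. This delay lets $k_0$ reverse while $q_0$ keeps its sign.

**Fresh inputs.** If $\langle q_0,k_0\rangle\to-\infty$, the signal token never attends to itself. A fresh noise token has a small random query, and the growth of $k_0$ turns its attention into a fair coin flip. With probability $2^{-H}$ no head reads the signal, and the prediction is then wrong half the time.

## 5 Conclusion and Limitations

In this model the lasting harm of SignGD lies in the signal key. Noise above the $\ell_1$ threshold turns that key against the signal query. At large noise, one clean example turns it back.

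**Limitations.** The proofs use two tokens, disjoint noise supports and a wide value layer. They also use exact gradient signs. Attention gradients are extremely small at time $\tau_*$, so floating-point underflow can freeze attention earlier. We make no claim about Adam and report no experiments. We leave open the effect of additions when $1<\rho<s^{1/4}$, and of mixing clean with noisy additions.

# Appendix

## A Detailed Related Work

**Generalization of attention.** The model, its multi-head version, the constant-speed reduction and the first four stages are due to Li et al. (2025). They build on the signal–noise analyses of Cao et al. (2022) and Zou et al. (2023). We prove every estimate we use, since we need other noise levels and added examples. For gradient descent on a related transformer, Jiang et al. (2024) locate a threshold in $n\cdot\mathrm{SNR}^2$ up to constants, with SNR measured in $\ell_2$. Their harmful case gives constant test loss at a stopping time. Magen et al. (2024) study benign overfitting of attention under label noise. Our threshold is in $\ell_1$, has constant $1$, and comes with the error curve.

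**Generalization of Adam.** Wilson et al. (2017) showed that adaptive methods can overweight coordinates private to one example. Zhang et al. (2024) proved an $\ell_\infty$-margin bias for linear models, which makes the $\ell_1$ norm of the data the natural scale. Zou et al. (2023) and Tang et al. (2025) prove that large-batch Adam fails on convolutional networks, using noise with a component opposed to the signal. Our noise has no such component, and the failure disappears when attention is frozen.

**Late collapse.** Prakash and Martin (2026) observe empirically that test accuracy can collapse after successful generalization while training accuracy stays perfect. Theorem 3.3 proves such a collapse in one model. We do not claim that their experiments share its mechanism.

## B Preliminary Lemmas

Let $R=(\sigma_0+\nu)\sqrt{\log s}$ and $\Delta=(\sigma_0+\nu)/(nm)^2$. Condition 3.1 gives
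$$
R/\Delta\le s^{1/50}\sqrt{\log s},\quad m(\sigma_0+\nu)^2=o(1/s),\quad R/\sqrt{m_v}=o(\Delta),\quad \eta(1+\rho)=o(\Delta). \tag{1}
$$

The *vote* of a regular example $i$ at neuron $r$ is $\epsilon_{ir}=\operatorname{sgn}(p_{ir}(0)+h_{ir}(0))$. Let $\epsilon_r$ be the majority vote, with ties broken by a fair coin. Write $\chi=\operatorname{sgn}(\rho-1)$, $x_r=q_{0r}(0)$ and $z_r=-\chi k_{0r}(0)$. Finally, let
$$
F(x,z)=\max(x,z)+\lambda\min(x,z),\qquad \lambda=\frac{2-\gamma}{2+\gamma}.
$$

**Lemma B.1.** For a constant $\delta=\delta(\gamma)>0$, the following hold with high probability in every head.

- (a) The training noise supports are pairwise disjoint.
- (b) $a_i=\rho_i(1+O(\sqrt{\log s/s}))$ and $\|\xi_i\|_2=\Theta(\rho_i/\sqrt s)$.
- (c) Initially, entries of $q_0,k_0$ are $O(\sigma_0\sqrt{\log s})$, and entries of $q_i,k_i$ are $O(\sigma_0\|\xi_i\|_2\sqrt{\log s})$. The values $v_0,v_i$ obey these bounds divided by $\sqrt{m_v}$.
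- (d) $|p_{ir}(0)+h_{ir}(0)|\ge\Delta$ for all regular $i$ and all $r$.
- (e) No majority vote is tied.
- (f) Each regular $i$ has $\epsilon_{ir}=\epsilon_r$ for at least $m/3$ neurons.
- (g) At least $(1/2+\delta)m$ neurons have $F(\epsilon_rx_r,\epsilon_rz_r)\ge\delta\sigma_0$.

*Proof.* Part (a) fails with probability $O(n^2s^2/d)$. Parts (b) and (c) follow from Gaussian concentration and a union bound. Condition on disjoint supports from now on. Given the data,
$$
p_{ir}(0)+h_{ir}(0)=x_r+z_r+q_{ir}(0)+\chi k_{ir}(0)
$$
is a centered Gaussian with standard deviation $\Theta(\sigma_0+\nu)$. So (d) fails with probability $O(1/(nm))$.

Given only the supports and $(x_r,z_r)$, the votes at $r$ are i.i.d. A tie is impossible for odd $n$ and has probability at most $\binom n{n/2}2^{-n}\le n^{-1/2}$ for even $n$. This proves (e).

Given the data, different neurons are independent. Given also $(x_r,z_r)$, the votes at $r$ are independent, and each equals $\operatorname{sgn}(x_r+z_r)$ with probability at least $1/2$. The majority of any set of these votes has the same property. Thus $\epsilon_{ir}$ and the majority of the other votes are independent and biased in the same direction. They agree with probability at least $1/2$, and agreement implies $\epsilon_{ir}=\epsilon_r$. By Hoeffding's inequality, (f) fails with probability at most $nHe^{-m/18}$.

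For (g), note that $x+z>0$ implies $F(x,z)>0$. The set where both $F(x,z)$ and $F(-x,-z)$ are positive is an open cone containing $(1,-1)$, so it has a fixed Gaussian measure $w>0$. Hence
$$
\mathbb P\big(F(\epsilon_rx_r,\epsilon_rz_r)>0\big)\ge w+(1-w)/2 .
$$
For small $\delta\le w/8$, raising the threshold from $0$ to $\delta\sigma_0$ costs at most $w/4$. Hoeffding's inequality finishes the proof. ∎

**Lemma B.2 (Fresh inputs).** Draw independent $q,k\sim N(0,\nu^2I_m)$ and $u\sim N(0,2\nu^2/m_v)$ for each head, and set
$$
\widetilde M=\sum_{\text{heads}}\big[2u+(v_0-u)\Pi\big],\qquad \Pi=\psi(\langle q_0,k_0-k\rangle)+\psi(\langle q,k_0-k\rangle). \tag{2}
$$
With high probability, $\sup_\tau|\operatorname{Err}(\tau)-\mathbb P_{q,k,u}(\widetilde M\le0)|=o(1)$.

*Proof.* The support $S$ of a test noise meets a training support with probability $O(ns^2/d)=o(1)$. Otherwise the weights on $S$ never change. The test margin is then (2) at every time, with $(q,k,u)$ replaced by the initial values of $(W_Qy\xi,W_Ky\xi,\langle v,y\xi\rangle)$.

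Collect these $D=H(2m+1)$ numbers and divide each by its standard deviation in the lemma. Given the initialization and $S$, their law is $N(0,GG^\top/s)$, where $G$ is the $D\times s$ matrix of standardized initial weights on $S$.

We have $\operatorname{TV}(N(0,\Sigma),N(0,I))\le2\|\Sigma-I\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise it follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Since $\mathbb E\|GG^\top/s-I\|_F^2=D(D+1)/s\to0$, Markov's inequality makes the distance, averaged over $S$, $o(1)$ with high probability. This bound does not involve $\tau$. ∎

## C Gradient

We work on the event of Lemma B.1. Let $A_i=\langle q_0,h_i\rangle$ and $B_i=\langle q_i,h_i\rangle$. Since $yf(X)=f(yX)$, the margin of example $i$ is
$$
M_i=\sum_{\text{heads}}\Big[2v_0+(v_i-v_0)\big(\psi(\chi_iA_i)+\psi(\chi_iB_i)\big)\Big]. \tag{3}
$$
In each head define
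$$
c_i=|\ell'(M_i)|\,\chi_i(v_i-v_0),\quad \alpha_i=c_i\psi'(A_i),\quad \beta_i=c_i\psi'(B_i),\quad g_i=\alpha_iq_0+\beta_iq_i .
$$
A dot denotes the discrete velocity, $\dot w=(w(\tau+\eta)-w(\tau))/\eta$.

**Lemma C.1.** We have $\dot v_0=2$ and $\dot v_i=2a_i$. Entrywise, with sums over the whole training set,
$$
\dot q_i=a_i\operatorname{sgn}(\beta_ih_i),\quad \dot k_i=\chi_ia_i\operatorname{sgn}(g_i),\quad \dot q_0=\operatorname{sgn}\sum_i\alpha_ih_i,\quad \dot k_0=-\operatorname{sgn}\sum_i\chi_ig_i. \tag{4}
$$

*Proof.* By (3), the negative derivatives of $\sum_i\ell(M_i)$ in $q_i,k_i,q_0,k_0$ are $\beta_ih_i$, $\chi_ig_i$, $\sum_i\alpha_ih_i$ and $-\sum_i\chi_ig_i$. The negative derivatives in $v_0$ and $v_i$ are positive. By disjointness, a weight on coordinate $l$ of the support of $\xi_i$ has as its gradient the corresponding derivative times $y_i\xi_i[l]$. Taking signs and pairing with $y_i\xi_i$ gives the factor $a_i$. The two value matrices give the factor $2$. ∎

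A quantity *rises* or *falls* when it moves up or down at its full speed. From $e^{-|z|}/4\le\psi'(z)\le\min\{1/4,e^{-|z|}\}$ we get
$$
e^{-|B_i|}\le\beta_i/\alpha_i\le e^{|A_i|}\min\{1,4e^{-|B_i|}\}. \tag{5}
$$
Consequently, if all entries of $q_0,q_i,h_i$ are $O(Y)$ and $mY^2\le1$, then
$$
g_{ir}=\alpha_i\big(p_{ir}+O(mY^2|q_{ir}|)\big). \tag{6}
$$

## D Proofs

### D.1 Stage I and two tools

Negating row $r$ of both $W_Q$ and $W_K$ preserves $f$ and commutes with SignGD. We may therefore assume that every majority $\epsilon_r$ is $+1$. Times are rounded to multiples of $\eta$, and (1) absorbs the resulting errors.

We have $\chi_i(v_i-v_0)=2|a_i-1|\tau+\chi_i(v_i(0)-v_0(0))$. So every regular example has $c_i>0$ from a time $\tau_v=o(\Delta/(1+\rho))$ onward. Up to $\tau_v$, its queries and keys move by only $o(\Delta)$. Likewise, added examples have $c_j>0$ from a time $o(\sigma_0)$ onward.

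**Lemma D.1 (Locking).** Suppose all training examples have $\chi_i=\chi$ and $c_i>0$. Call neuron $r$ *locked* if $q_{0r}$ and all $q_{ir},h_{ir}$ are positive. A locked neuron stays locked, with $\dot q_{0r}=1$, $\dot k_{0r}=-\chi$, $\dot q_{ir}=a_i$ and $\dot h_{ir}=a_i+1$.

*Proof.* Every $g_{ir}$ is positive, so this follows from (4). ∎

**Lemma D.2 (Sign agreement).** Let $\theta=\Delta/20$, and let $u_-\le u_+$ be $\Theta(1+\rho)$ with $u_+/u_-=1+O(s^{-1/4})$. Suppose that scalars $P,Q$ satisfy:

- $|\dot P|,|\dot Q|\le u_+$;
- $\dot Q\ge u_-$ whenever $P>\theta$, and $\dot P\ge u_-$ whenever $Q>\theta$;
- their starting values $P_0,Q_0$ are $O(R)$, with $P_0+Q_0\ge\Delta/2$.

Then both exceed $\theta$ within time $O(R/u_-)$, and both keep increasing while these rules apply.

*Proof.* Say $P_0\ge Q_0$, so $P_0>\theta$. If $Q_0\le\theta$, let $\tau'$ be the least multiple of $\eta$ with $Q_0+u_-\tau'>\theta$. Throughout this time, by (1),
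$$
P\ge P_0-\frac{u_+}{u_-}(\theta-Q_0)-\eta u_+\ge\Delta/2-\theta-o(\Delta)>\theta .
$$
Hence $Q$ has velocity at least $u_-$ and crosses $\theta$. From then on, each keeps the other increasing. ∎

### D.2 Moderate noise: $\rho\le s^{1/4}$, no additions

**Lemma D.3.** Every neuron is locked at time $\bar\tau=C\sigma_0\sqrt{\log s}$, for a large constant $C$.

*Proof.* Up to $\bar\tau$, all entries are $O(Y)$ with $Y=(1+\rho)\sigma_0\sqrt{\log s}$. The error in (6) is $O(mY^3)=O(\sigma_0s^{-1/4}\log^{3/2}s)=o(\Delta)$.

Fix $r$, and set $P=\min_ip_{ir}$ and $Q=\min_ih_{ir}$. After $\tau_v$, if $Q>\theta$ then every $\dot p_{ir}$ equals $a_i+1$. If $P>\theta$ then every $g_{ir}$ is positive, so every $\dot h_{ir}$ equals $a_i+1$.

By Lemma B.1(b,c), $p_{ir}(0)=x_r+o(\Delta)$ and $h_{ir}(0)=z_r+o(\Delta)$ for all $i$. Some vote is positive, so (d) gives $P+Q\ge\Delta/2$ at $\tau_v$. Lemma D.2 applies with $u_-=1+\min_ia_i$ and $u_+=1+\max_ia_i$.

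Thus all $h_{ir}$ are positive from a time $O(\sigma_0\sqrt{\log s})$, whose constant does not depend on $C$. From then on $q_{0r}$ and $q_{ir}/a_i$ have velocity $1$. They start this period with size $O(\sigma_0\sqrt{\log s})$, so they are positive at $\bar\tau$. ∎

### D.3 Large noise: Stages II–IV

Let $\rho\ge s^{1/4}$, with or without additions. Define
$$
\omega=s^{-1/9},\qquad T_0=\sigma_0s^{-1/8},\qquad T_1=\frac1{2\rho}\sqrt{\frac{\log\rho}m},\qquad T_2=\frac{\log\rho}{3H\rho}.
$$
Condition 3.1 gives
$$
R/\rho=o(\omega T_0),\quad \sigma_0\sqrt{\log s}=o(T_1),\quad T_1=o(T_2),\quad m\rho T_2^2+T_2=o(\omega),\quad n=o(\rho^{0.1}). \tag{7}
$$
In Sections D.3–D.5, $i$ denotes a regular example and $j$ an added one.

**Lemma D.4 (Stage II).** For $T_0\le\tau\le T_1$, each of $q_{ir}$, $h_{ir}$ and $g_{ir}/\beta_i$ equals $\epsilon_{ir}\rho\tau(1+O(\omega))$.

*Proof.* We treat $\epsilon_{ir}=1$, as the other case is symmetric. Let $\tau_b=CR/\rho$ for a large constant $C$. Up to $\tau_b$ all entries are $O(R)$, so the error in (6) is $O(mR^3)=o(\Delta)$. Apply Lemma D.2 to $(p_{ir},h_{ir})$ from time $\tau_v$, with $u_\pm=a_i\pm1$. It shows that $h_{ir},g_{ir}>0$ from a time $O(R/\rho)$, independent of $C$, until $\tau_b$.

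As long as these two signs persist,
$$
q_{ir},\,h_{ir}=a_i\tau+O(R+\tau). \tag{8}
$$
For $\tau_b\le\tau\le T_1$, this gives $q_{ir}\ge\rho\tau/2\ge3|q_{0r}|$. The speed bounds give $|B_i|\le2m\rho^2\tau^2\le\frac12\log\rho$. By (5), $|g_{ir}/\beta_i-q_{ir}|\le e^{|B_i|}|q_{0r}|$. We bound the right side in two cases.

- If $|B_i|\le1$, it is less than $q_{ir}$ and is $O(R+\tau)$.
- If $|B_i|>1$, then $\tau\ge1/(\rho\sqrt{2m})\ge\sigma_0$. So it is $O(\tau\sqrt{\rho\log s})=O(\omega\rho\tau)$.

Hence $g_{ir}>0$ and $h_{ir}$ increases, so both signs persist to $T_1$. The estimates follow from these bounds, (7) and (8). ∎

The next lemma shows that the regular examples carry nearly equal weights, accurately enough for a majority of one to win.

**Lemma D.5.** Let $T_0\le\tau\le3T_2$. Suppose every entry of $q_0$, in every head, is positive on $[T_1,\tau)$. Then there is $\alpha=\Theta(\tau\rho^{1-\tau/T_2})$ such that, for all $i$ and $r$,
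$$
B_i\ge m\rho^2\tau^2/5,\qquad \alpha_i=\alpha\big(1+O(s^{-1/90})\big),\qquad \sum_{i\le n}\alpha_ih_{ir}\ge\alpha\rho\tau/2 .
$$
If also $\tau\ge6T_1$, then $g_{ir}=\alpha_i(q_{0r}+o(\tau))$.

*Proof.* The speed bounds give $|q_{ir}|,|h_{ir}|\le\rho\tau(1+O(\omega))$. If $\epsilon_{ir}=1$, then Lemma D.4 and the positivity of $q_{0r}$ keep $q_{ir}$ and $k_{ir}$ rising. In that case $q_{ir}$ and $h_{ir}$ both equal $\rho\tau(1+O(\omega))$.

Whatever its vote, every neuron satisfies
$$
q_{ir}h_{ir}\ge-\big(\tfrac18+O(\omega)\big)\rho^2\tau^2. \tag{9}
$$
By symmetry, it suffices to prove this when $h_{ir}(\tau)=(a_i+1)x>0$. Since $h_{ir}$ has speed at most $a_i+1$, it was positive during the last $x$ units of time, and $x\le\tau+O(R/\rho)$. So $q_{ir}$ rose for time at least $x-O(\omega\tau)$, which gives $q_{ir}\ge a_i(2x-\tau)-O(\omega\rho\tau)$. Now (9) follows from $x(2x-\tau)\ge-\tau^2/8$.

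By Lemma B.1(f), $B_i\ge(\frac13-\frac23\cdot\frac18-o(1))m\rho^2\tau^2$. This is the first claim.

Next we show $\psi(B_i)=\psi(m\rho^2\tau^2)+O(s^{-1/80})$. For $\tau\le T_1$, Lemma D.4 gives
$$
B_i=m\rho^2\tau^2+O(\omega\log s). \tag{10}
$$
For $\tau\ge T_1$, both sigmoids are at least $1-\rho^{-1/20}$, so the estimate holds there too.

By (7), $A_i$ and $v_0$ are $O(\omega)$. Also $v_i-v_0=2\rho\tau(1+O(\omega))$ and $\rho\tau=O(\log s)$. Substituting in (3),
$$
M_i=M+O(s^{-1/90}),\qquad M:=H\rho\tau\big(1+2\psi(m\rho^2\tau^2)\big)=3H\rho\tau+o(1).
$$
The last equality uses $xe^{-mx^2}\le m^{-1/2}$. As $\log|\ell'|$ is $1$-Lipschitz, the second claim holds with $\alpha=\frac12\rho\tau|\ell'(M)|$, which has the stated order.

It follows that
$$
\sum_{i\le n}\alpha_ih_{ir}\ge\alpha\rho\tau\Big(\sum_{i\le n}\epsilon_{ir}-O(ns^{-1/90})\Big).
$$
The votes sum to at least $1$ and $n\le s^{1/100}$, which proves the third claim.

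Finally, $\tau\ge6T_1$ gives $B_i\ge1.8\log\rho$. By (5), $\beta_i|q_{ir}|=O(\alpha_i\rho^{-0.8}\tau)$. ∎

**Lemma D.6 (Stages III and IV).** Every entry of $q_0$ rises on $[T_0,1.9T_2]$, and every entry of $k_0$ falls on $[T_0,T_1]$. At time $27T_1$, all $q_{ir}$ and $h_{ir}$ are positive.

*Proof.* By the speed bounds, the added examples contribute $O(n(\tau+\sigma_0\sqrt{\log s})^2)$ to each sum in (4). This is $O(s^{0.27}\tau^2)$ for $\tau\ge T_0$, and $O(n\tau^2)$ for $\tau\ge T_1$.

Suppose inductively that $q_0$ has risen on $[T_0,\tau)$. Then $q_{0r}(\tau')\ge\tau'-o(T_1)$ for $\tau'\le\tau$, so Lemma D.5 applies. The regular examples contribute $\Omega(\rho^{2-\tau/T_2}\tau^2)$ to the sum that drives $q_{0r}$. This is at least $s^{1/2-o(1)}\tau^2$ up to $T_1$, and is $\Omega(\rho^{0.1}\tau^2)$ up to $1.9T_2$. It dominates in both ranges, which closes the induction.

For $\tau\le T_1$, (10) gives $\beta_i=\beta(1+O(s^{-1/90}))$ with $\beta=4\alpha\psi'(m\rho^2\tau^2)\ge\alpha\rho^{-1/4}$. By Lemma D.4,
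$$
\sum_{i\le n}g_{ir}\ge\beta\rho\tau/2\ge\rho^{7/4-o(1)}\tau^2 .
$$
This also dominates the added examples, so $k_{0r}$ falls.

On $[6T_1,27T_1]$, Lemma D.5 gives $g_{ir}>0$, hence $\dot h_{ir}\ge a_i-1$. Since $h_{ir}(6T_1)\ge-(6+o(1))\rho T_1$, we have $h_{ir}>0$ from $13T_1$ on. Then $q_{ir}$ rises from at least $-(13+o(1))\rho T_1$ and is positive at $27T_1$. ∎

With no additions, every neuron is therefore locked at time $27T_1=o(1)$.

For added examples, (6) and $mT_2^2=O(s^{-2/5})$ give
$$
g_{jr}=\alpha_j\big(q_{0r}+(1+O(s^{-2/5}))\,q_{jr}\big)\qquad(\tau\le5T_2). \tag{11}
$$
Also $|q_{jr}(0)|=O(a_j\sigma_0)$. On $[T_1,5T_2]$ we have $M_j,A_j=o(1)$, so $\alpha_j=\Theta(\tau)$.

### D.4 Stage V: clean additions

Here $a_j\le1-\gamma/2$ and $h_j=k_0-k_j$. By (4),
$$
\dot k_0=\operatorname{sgn}\Big(\sum_{j\in\mathcal J}g_j-\sum_{i\le n}g_i\Big).
$$

**Lemma D.7.** Every entry of $q_0$ and $k_0$ rises at all times $\tau\ge2.25T_2$.

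*Proof.* **Step 1: the signal key reverses.** Lemma D.6 and the speed bound give
$$
q_{0r}\ge(1-o(1))\tau\ \text{ on }[T_1,1.9T_2],\qquad q_{0r}\ge1.5T_2\ \text{ on }[1.9T_2,2.25T_2]. \tag{12}
$$
So Lemma D.5 applies up to $2.25T_2$. On $[1.1T_2,2.25T_2]$ it gives $\sum_{i\le n}g_{ir}=O(n\rho^{-0.1}\tau^2)=o(\tau^2)$.

We show by induction that $g_{jr}\ge c\tau^2$ on $[T_1,2.25T_2]$, for a constant $c>0$. Up to $1.9T_2$ this follows from (11), (12) and $|q_{jr}|\le(1-\gamma/3)\tau$.

As long as the claim holds, $k_{jr}$ falls from $T_1$ on and $k_{0r}$ rises from $1.1T_2$ on. Hence, for $\tau\ge1.1T_2$,
$$
h_{jr}\ge(1+a_j)\tau-(2.2+o(1))T_2 .
$$
Thus $h_{jr}>0$, and $q_{jr}$ rises, from time $2.21T_2/(1+a_j)$ on. Consequently, up to and including the next iterate,
$$
q_{jr}\ge-2.22\,T_2\,\frac{a_j}{1+a_j}\ge-1.11\,T_2. \tag{13}
$$
By (11)–(13), the claim continues to hold on $[1.9T_2,2.25T_2]$. In particular, every $h_{jr}$ is positive at $2.25T_2$. Since $q_0$ stayed positive, the regular $q_{ir},k_{ir}$ have been rising since $27T_1$.

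**Step 2: the new directions persist.** We claim that from $2.25T_2$ on, all entries of $q_0,k_0,q_i,k_i,q_j$ rise and all entries of $k_j$ fall. Suppose this holds before time $\tau$. Then at $\tau$,
$$
\tfrac23\tau\le q_{0r}\le2\tau,\qquad 0<h_{jr}\le3\tau,\qquad q_{ir},h_{ir}=(1+o(1))\rho\tau. \tag{14}
$$
By (4), all queries and all regular keys rise.

By (12) and (13), $q_{jr}\ge-0.74\,q_{0r}$, and $q_{jr}\ge0$ once $\tau\ge5T_2$. Using (11) before $5T_2$, we get $g_{jr}\ge\alpha_jq_{0r}/5$ in either case. So $k_{jr}$ falls.

It remains to treat $k_0$. By (14), $0\le A_j\le A_i\le B_i$, so $\psi'(A_i)$ and $\psi'(B_i)$ are at most $\psi'(A_j)$. Therefore $g_{ir}/g_{jr}=O(\rho\,c_i/c_j)$. Since $\psi(A_i)\ge1/2$ and $\psi(B_i)=1-o(1)$, (3) gives $M_i\ge2.9H\rho\tau$. Also $0\le M_j\le5H\tau$. Hence $c_i/c_j=O(\rho e^{-2.8H\rho\tau})$, and
$$
\frac{\sum_{i\le n}g_{ir}}{g_{jr}}=O\big(n\rho^2e^{-2.8H\rho\tau}\big)=O(n\rho^{-0.1})=o(1)
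$$
for all $\tau\ge2.25T_2$. So $k_{0r}$ rises, which closes the induction. ∎

### D.5 Noisy additions

Here $1+\gamma/2\le a_j\le2/\gamma$, so $(a_j-1)/(a_j+1)\le\lambda$.

**Lemma D.8.** Every neuron with $F(x_r,z_r)\ge\delta\sigma_0$ is locked at time $27T_1$.

*Proof.* By Lemma D.6, only the added examples need checking. Choose $\tau_1=o(\sigma_0)$, with $\tau_1\ge T_0$, after which all $c_j>0$. Let $\vartheta(\tau)=s^{-1/3}(\tau+\sigma_0)$.

By (4) and (11), on $[\tau_1,27T_1]$, whenever one of $p_{jr},h_{jr}$ exceeds $\vartheta$, the other has velocity at least $a_j-1$. On $[\tau_1,T_1]$, Lemma D.6 improves this velocity to $a_j+1$. It also shows that on this interval neither velocity is ever below $1-a_j$.

Let $U\ge V$ be the two values at $\tau_1$. They are $x_r,z_r$ in some order, up to $o(\sigma_0)$, so $U+\lambda V\ge(\delta-o(1))\sigma_0$. Suppose $V<\delta\sigma_0/4$. At velocity $a_j+1$, the smaller value reaches $\delta\sigma_0/4$ in time $O(\sigma_0\sqrt{\log s})=o(T_1)$, during which $\vartheta=o(\sigma_0)$. In that time the larger value loses at most $\lambda(\delta\sigma_0/4-V)+o(\sigma_0)$, so it stays above $\delta\sigma_0/2$. Hence the smaller value does move at that velocity.

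In all cases, both values are at least $\delta\sigma_0/4$ at some time $O(\sigma_0\sqrt{\log s})$. They then grow with velocity at least $\gamma/2$ and stay above $\vartheta$ until $27T_1$. Meanwhile $q_{jr}$ rises, so it is positive at $27T_1$. ∎

### D.6 Proof of Theorem 3.2

With no additions, Lemmas D.3 and D.6 lock every neuron by time $o(1)$, and Lemma D.1 gives item 1. Item 2 follows from Lemma D.7 and $T_2=o(1)$.

With noisy additions, Lemmas B.1(g) and D.8 lock at least $(1/2+\delta)m$ neurons per head. For $\tau\ge1$, these have $q_{0r}k_{0r}=-(1+o(1))\tau^2$. The speed bound gives $|q_{0r}k_{0r}|\le(1+o(1))\tau^2$ for the rest. This proves item 3.

Locked neurons make $q_{0r}h_{ir}$ and $q_{ir}h_{ir}$ grow at the largest possible quadratic rate. So a strict majority of locked neurons gives $A_i,B_i\to\infty$. With clean additions, (14) gives the same conclusion. This proves the claim about attention.

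Lemmas B.1 and C.1 give $v_0=2\tau+o(1)$ and $v_i=a_i(2\tau+o(1))$. Each head contributes at least $2\min(v_0,v_i)$ to $M_i$. If $a_i=0$, it contributes at least $v_0/2$ for $\tau\ge1$, because $B_i=0$. Thus all margins are positive for $\tau\ge1$ and grow linearly. ∎

### D.7 Proof of Theorems 3.3 and 3.4

By Lemma B.2, it suffices to compute $\mathbb P(\widetilde M\le0)$. By (1), $\|q\|_2$, $\|k\|_2$ and $|u|$ tend to $0$ in probability.

**Vanishing error.** Suppose $q_0$ and $k_0$ both equal $\tau\epsilon+o(1)$. With probability $1-o(1)$, we have $\langle q_0,k_0-k\rangle>0$ for all $\tau\ge1$, so $\Pi\ge1/2$. With frozen attention, $\Pi\to1$ in probability. In both cases $\widetilde M\ge H\tau-o(1)>0$ with probability $1-o(1)$. This proves Theorem 3.3(1,3) and Theorem 3.4(1).

**The curve.** Now let $q_0=\tau\epsilon+o(1)$ and $k_0=-\tau\epsilon+o(1)$. For uniformity in $\tau$, it suffices to treat sequences $\tau\ge1$ along which $x=\tau/\tau_*$ has a limit $x_\infty\in[0,\infty]$.

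In each head put $Z=-\langle q,k_0\rangle/(\nu\|k_0\|_2)$. These are independent standard normals, independent of $U=\sum_{\text{heads}}u$. The two logits in (2) are
$$
-(1+o_P(1))\,m\tau^2\qquad\text{and}\qquad-(1+o(1))\,x\Lambda Z+o_P(1).
$$
Up to an event of probability $o(1)$, every $v_0-u$ is $(2+o(1))\tau$, so an error requires $U<0$. The variable $U$ is a centered Gaussian with standard deviation $\Theta(\nu/\sqrt{m_v})$. Given $U<0$, an error therefore occurs exactly when
$$
-\log\sum_{\text{heads}}\Pi\ \ge\ \Gamma+O_P(1),\qquad \Gamma:=\log\frac{\tau\sqrt{m_v}}{\nu}=\Lambda+\log(x\Lambda).
$$
Since $-\log\psi(-z)=\max(z,0)+O(1)$, the left side equals
$$
(1+o_P(1))\min\Big\{m\tau^2,\ x\Lambda\min_{\text{heads}}\max(Z,0)\Big\}+O_P(1).
$$
As $\tau\ge1$, we have $\Gamma\ge\Lambda/2\to\infty$. Together with the formula for $\Gamma$, this gives $x\Lambda/\Gamma\to x_\infty$, including when $x_\infty$ is $0$ or $\infty$.

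If $x_\infty=0$, the error probability tends to $0$. Otherwise $m\tau^2/\Gamma=(x\Lambda)^2/(\nu^2\Gamma)\to\infty$, and the error probability tends to
$$
\mathbb P(U<0)\,\mathbb P(Z>1/x_\infty)^H=\tfrac12\Phi(-1/x_\infty)^H .
$$
This proves Theorem 3.3(2).

**Noisy additions.** Fix $s$ and let $\tau\to\infty$. Theorem 3.2(3) and $\|q_0\|_2=O(\tau)$ give $\|k_0\|_2=\Omega(\tau)$. They also give $\tau\psi(\langle q_0,k_0-k\rangle)\to0$. The remaining term of a head in (2) is
$$
(v_0-u)\,\psi\big(-\nu\|k_0\|_2Z-\langle q,k\rangle\big).
$$
In probability, it tends to $0$ on $\{Z>0\}$ and to $+\infty$ on $\{Z<0\}$. At each time the variables $Z$ are independent standard normals, independent of $U$. Hence
$$
\mathbb P(\widetilde M\le0)\to\mathbb P(U<0)\,2^{-H}=2^{-H-1}.
$$
Lemma B.2 now gives Theorem 3.4(2). ∎
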